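# The Approximation Classes of Random Neural Networks with Independent Heavy-Tailed Weights and Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks, in which only the output weights are trained, are widely used to solve partial differential equations (PDEs). Xu, Li and Huang draw the hidden weights and biases independently, from densities proportional to $(1+|w|)^{-\alpha}$ and $(1+|b|)^{-\beta}$, and show that enough Sobolev regularity gives the Monte Carlo rate. We ask which functions these networks approximate at a given rate. The answer involves the Euler operator $x\cdot\nabla$. For tanh-like activations and polynomially bounded output weights, $m$ neurons approximate $f$ in $H^k$, $k=1,2$, at the rate $m^{-\kappa}$ precisely when $f$ has $\kappa\beta$ Euler derivatives in $H^{k+\kappa(\alpha-1)}$. Sufficiency holds without loss, and necessity holds locally with an arbitrarily small loss in $\kappa$. For the cubic B-spline activation we prove a corresponding result for unrestricted output weights and $\kappa\le\frac12+\frac{7-2k}{2d}$. When $\alpha<d+1$, the networks resolve a singularity at the origin as if the dimension were $\alpha-1$ instead of $d$, which no evenly spread prior can do.

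## 1 Introduction

Neural networks now serve as trial functions in many PDE solvers, including Physics-Informed Neural Networks (PINNs) and the Deep Ritz Method. Training all their parameters is a non-convex problem. Random neural networks avoid this difficulty by sampling the hidden layer from a prior distribution, after which a linear PDE leads to linear least squares. Their accuracy depends on how well the prior suits the solution.

Xu, Li and Huang [1] proposed an explicit prior that depends neither on the target nor on the width $m$: weights and biases are independent and have polynomial tails, with exponents $\alpha$ and $\beta$. They proved that the squared $H^2$ error is $O(1/m)$ for targets in $H^s$ with $s>(\alpha+\beta+5)/2$. This sufficient condition treats the two exponents alike. It does not say what regularity the network really needs, or what happens at other rates.

In this paper we determine the functions that these networks approximate at each rate. The two exponents turn out to measure different things. A neuron $\sigma(w\cdot x+b)$ varies only where $w\cdot x\approx-b$. An ordinary derivative therefore costs a factor $|w|$, while the Euler derivative $x\cdot\nabla$ costs a factor $1+|b|$. The tail of the weights sets the price of the first kind of derivative, and the tail of the biases sets the price of the second.

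### 1.1 Contributions

- We prove a direct theorem in a scale of spaces with mixed Sobolev and Euler regularity. For smooth activations, one fixed prior attains every algebraic rate, with no logarithmic factor and with output weights bounded in mean square.
- We prove the matching inverse theorem for every individual target. For the B-spline activation of [1], it assumes nothing about the output weights.
- We transfer both results to the ridge-regularized PINN estimator, and we compute the exact convergence exponent for point singularities. If $\alpha<d+1$, the exponent for a singularity at the origin exceeds what evenly spread priors can achieve, although some of those priors have the optimal exponent on Sobolev balls.

### 1.2 Related Works

**Random Neural Networks in Machine Learning.** Networks with random hidden layers are known as extreme learning machines [2] or random feature models [3]. Liu, Mao and Xu [4] obtained the $L^2$ rate $m^{-s/d}$ on $H^s$ for powers of ReLU, up to a critical smoothness and, for random parameters, up to a logarithm. Fu and Wang [5] proved the analogous result for tanh and erf at every smoothness, using a width-dependent prior and polynomially bounded output weights. Deterministic constructions appear in [6, 7].

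The closest converse results concern powers of ReLU with deterministic quasi-uniform parameters, on the sphere [8] and on domains [9]. They deduce isotropic Besov regularity without loss. Beyond the regularity of a single neuron, they require a coefficient budget matched to the rate, or two separated parameter families. Li et al. [10] used the ridgelet transform to bound the error from below when the hidden parameters lie in a bounded set. Our priors have unbounded support and are far from uniform.

**Random Neural Networks in Scientific Computing.** Random networks solve many PDEs accurately in practice [11], and complete error analyses were given by Gonon [12] and in [1]. Mehmood and Gonon [13] combined the ridgelet transform with a heavy-tailed product prior to obtain the rate $m^{-1/2}$ for time-dependent Sobolev functions. These works give sufficient conditions for rates of at most Monte Carlo order. We know of no earlier inverse theorem for the heavy-tailed product prior.

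We borrow two ideas. One is the ridgelet transform of Murata [14] and Candès [15]. The other is the repeated application of Monte Carlo sampling to its own residual, which goes back to Halton [16] and was used for optimal $L^2$ approximation by Krieg [17].

### 1.3 Notations

We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, $t_+=\max(t,0)$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Targets and networks are real-valued. The set $\Omega\subset\mathbb R^d$ is bounded and open, and $D$ is an open ball centered at the origin, of radius $\rho_0\ge1$, that contains $\overline\Omega$. We fix $\chi_0\in C_c^\infty(D)$ with $\chi_0=1$ on $\Omega$, and we fix $k\in\{1,2\}$. Constants in $\lesssim$ and $\asymp$ may depend on the domains, cutoffs, activation and exponents, but not on the width.

## 2 Preliminaries

Let $(W_i,B_i)$, $1\le i\le m$, be independent with the density of [1],
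$$
p(w,b)=C_\alpha(1+|w|)^{-\alpha}\,C_\beta(1+|b|)^{-\beta},\qquad \alpha>d,\quad\beta>1. \tag{1}
$$
For $a\in\mathbb R^m$, the random neural network is
$$
u_a(x)=\sum_{i=1}^m a_i\,\sigma(W_i\cdot x+B_i).
$$
We consider two kinds of activation.

- **Smooth case.** The derivative $\sigma'$ is a nonzero Schwartz function. This covers tanh, the logistic function, erf, the Gaussian, and the differences of sigmoids in [1, Remark 2].
- **Spline case.** Here $\sigma(t)=\sum_{i=0}^4(-1)^i\binom4i(t+2-i)_+^3$, the main activation of [1].

Let $\mathcal E=-i(x\cdot\nabla+d/2)$ be the self-adjoint generator of dilations on $L^2(\mathbb R^d)$. For $r\ge0$, let $H^{s,r}$ be the Hilbert space with norm
$$
\|f\|_{s,r}=\big\|\langle\mathcal E\rangle^r(1-\Delta)^{s/2}f\big\|_{L^2}.
$$
On the Fourier side, in logarithmic polar coordinates, $\mathcal E$ becomes differentiation. Hence
$$
\|f\|_{s,r}^2\asymp\int_{S^{d-1}}\|\Phi_\theta\|_{H^r(\mathbb R)}^2\,d\theta,\qquad \Phi_\theta(y)=e^{dy/2}\langle e^y\rangle^s\hat f(e^y\theta). \tag{2}
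$$
All derivatives of $\log(e^{dy/2}\langle e^y\rangle^s)$ are bounded, so for integer $r$ we have
$$
\|f\|_{s,r}\asymp\sum_{j=0}^r\|(x\cdot\nabla)^jf\|_{H^s}. \tag{3}
$$
For functions supported in $D$, Lemma 1 in the appendix gives $H^{s+r}\subset H^{s,r}\subset H^s$.

The results are expressed through three numbers.

| Activation | $\gamma$ | $\delta$ | $\kappa_*$ |
|---|---|---|---|
| smooth | $\alpha-1$ | $\beta$ | $\infty$ |
| spline | $\min(\alpha-1,d)$ | $d-\gamma$ | $\frac12+\frac{7-2k}{2d}$ |

For $\kappa\ge0$ we put
$$
X^\kappa=H^{k+\kappa\gamma,\ \kappa\delta}.
$$
We write $f\in X^\kappa_{\rm loc}(\Omega)$ if $\chi f\in X^\kappa$ for every $\chi\in C_c^\infty(\Omega)$.

In the spline case, every $a\in\mathbb R^m$ is called *admissible*. In the smooth case, $a$ is admissible if $|a|\le m^A$, where $A>0$ is an arbitrary fixed number. Both training methods of [1] produce polynomially bounded weights.

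**Definition 1.** A function $f\in H^k(\Omega)$ *has rate $\kappa$ on $\Omega$* if there is a constant $C$ such that, for all large $m$, with probability at least $1/2$ some admissible $a$ satisfies $\|f-u_a\|_{H^k(\Omega)}\le Cm^{-\kappa}$.

For comparison we also consider priors that favor no location.

**Definition 2.** A prior, possibly depending on $m$, is *evenly spread* if $0<|W|\le m^{A_0}$ for a fixed $A_0$, and $(W,B+l)/|W|$ has a density on $S^{d-1}\times\mathbb R$ that is bounded uniformly in $m$. Here $l=0$ in the smooth case and $l\in\{0,\pm1,\pm2\}$ in the spline case.

Examples are the uniform prior of [1, Theorem 1] with polynomially growing radius, and the priors of [5] with bounded density. Unless stated otherwise, the prior is (1).

## 3 Main Results

### 3.1 Approximation Results

**Theorem 1.** *Let $f\in X^\kappa$ be supported in $D$, with $\kappa>0$.*

*(i) In the smooth case, there is a vector $a$, depending measurably on the hidden parameters, such that*
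$$
\mathbb E\|f-u_a\|_{H^k(\Omega)}^2\lesssim m^{-2\kappa}\|f\|_{X^\kappa}^2,\qquad \mathbb E|a|^2\lesssim\|f\|_{X^\kappa}^2 .
$$

*(ii) In the spline case, if $\kappa\le\kappa_*$ and $\epsilon>0$, there is such a vector with*
$$
\mathbb E\|f-u_a\|_{H^k(\Omega)}^2\lesssim m^{-2\kappa+\epsilon}\|f\|_{X^\kappa}^2,\qquad \mathbb E|a|^2\lesssim m^5\|f\|_{X^\kappa}^2 .
$$

The next theorem shows that no other function does better.

**Theorem 2.** *In either case, if $f$ has rate $\kappa$ on $\Omega$, then $f\in X^{\kappa'}_{\rm loc}(\Omega)$ for all $0\le\kappa'<\kappa$. For an evenly spread prior, the same holds with $(\gamma,\delta)=(d,0)$, that is, $f\in H^{k+\kappa'd}_{\rm loc}(\Omega)$.*

Together with Markov's inequality, the two theorems identify the approximation classes.

**Corollary 1.** *Let $f\in H^k(\Omega)$ and $0<\kappa_0\le\kappa_*$. The following are equivalent.*

1. *For every $0<\kappa<\kappa_0$, $f$ has rate $\kappa$ on every open set $\Omega'\Subset\Omega$.*
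2. *For every $0<\kappa<\kappa_0$, $f\in X^\kappa_{\rm loc}(\Omega)$.*

**Remark 1.** Take $k=2$ and $\kappa=1/2$, the norm and rate of [1, Theorem 2]. For smooth activations, the threshold space is $H^{(\alpha+3)/2,\,\beta/2}$. For the spline with $\alpha\ge d+1$ it is $H^{2+d/2}$, whereas Condition 1 of [1] requires more than $5+d/2$ derivatives. Under that condition, Theorem 1 improves the squared error of the same spline network from $m^{-1}$ to $m^{-1-3/d+\epsilon}$, at the price of a weaker bound on the output weights.

**Remark 2.** For the spline with $\alpha\ge d+1$, the exponent in Theorem 1 is the one known for $\mathrm{ReLU}^3$ networks [4]. What is new for the spline is the range $\alpha<d+1$ and the inverse theorem. Its approximation classes do not depend on $\beta$.

**Proof Sketch:** The ridgelet transform $Rf(w,b)$ describes $f$ on the parameter space of the network. With
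$$
v(w,b)=\langle w\rangle^\gamma\langle b\rangle^\delta,
$$
we show that
$$
\|f\|_{X^\kappa}^2\asymp\int\langle w\rangle^{2k}v^{2\kappa}|Rf|^2\,dw\,db. \tag{4}
$$
Both theorems express that $m$ neurons resolve the region $\{v\lesssim m\}$ and little else.

For Theorem 1, we discard the part of $Rf$ where $v>cm$ and sample the rest. If $c$ is small, the sampling error is smaller than $f$ in the *same* norm $X^\kappa$. The step can therefore be repeated on that error with fresh neurons. For the spline we also exploit the slow decay of $\hat\sigma$, which lets neurons of small slope produce high frequencies.

For Theorem 2, we show that one neuron has a non-negligible ridgelet transform at a given point with probability at most about $1/v$. The network therefore misses most of the ridgelet energy of a fixed target in the region $v\ge m^{1+\epsilon}$. Full proofs are in the appendix.

### 3.2 Optimization and Generalization Results

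Let $k=2$, let $\Omega$ be a Lipschitz domain, and let $u^*\in H^2(\Omega)$ solve
$$
-\Delta u+Vu=h_1\ \text{ in }\Omega,\qquad u=h_2\ \text{ on }\partial\Omega,
$$
where $V,h_1,h_2$ are bounded. As in [1], put
$$
\ell(a;x,y)=|\Omega|\,(-\Delta u_a+Vu_a-h_1)^2(x)+|\partial\Omega|\,(u_a-h_2)^2(y).
$$
The PINN loss $\mathcal L(a)$ is the mean of $\ell$ over uniform $(x,y)\in\Omega\times\partial\Omega$. Given $n$ independent uniform pairs, independent of the neurons, the ridge estimator is
$$
a_n=\arg\min_a\ \frac1n\sum_{i=1}^n\ell(a;x_i,y_i)+\lambda|a|^2 .
$$
It has a closed form, so there is no optimization error.

**Theorem 3.** *(i) Suppose that $u^*$ extends to a function in $X^\kappa$ supported in $D$, with $0<\kappa\le\kappa_*$. Take $\lambda=m^{-2\kappa}$ in the smooth case and $\lambda=m^{-2\kappa-5}$ in the spline case. Let $n\ge m^q/\lambda$ with $q>\max(1,\frac4{\alpha-d})$. Then $\mathcal L(a_n)=O_P(m^{-2\kappa})$ in the smooth case, and $\mathcal L(a_n)=O_P(m^{-2\kappa+\epsilon})$ for every $\epsilon>0$ in the spline case.*

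*(ii) Suppose that $V\ge0$ and that $\Omega$ is convex or of class $C^2$. If $\mathcal L(a_n)=O_P(m^{-2\kappa})$ for some choice of $n(m)$ and some $\lambda(m)\ge m^{-O(1)}$, then $u^*\in X^{\kappa'}_{\rm loc}(\Omega)$ for all $0\le\kappa'<\kappa$.*

Thus the spaces $X^\kappa$ also govern the computed solution. We do not claim that the number of collocation points is optimal.

## 4 Application to Singular Solutions

If $f\in H^s_{\rm loc}(\mathbb R^d)$ is positively homogeneous, then $x\cdot\nabla f$ is a multiple of $f$. By (3), $\chi_0f\in H^{s,r}$ for every $r$. Theorem 1 then gives the exponent $\min\{(s-k)/\gamma,\kappa_*\}$, and $\gamma<d$ when $\alpha<d+1$. This applies to the homogeneous singular functions of an elliptic problem with a corner at the origin. For point singularities we can compute the exponent exactly.

**Theorem 4.** *Let $f(x)=|x-x_0|^\mu$ with $x_0\in\Omega$, $\mu\notin\{0,2,4,\dots\}$ and $s_0:=\mu+d/2>k$. Let $e_m$ be the least value of $\|f-u_a\|_{H^k(\Omega)}$ over admissible $a$, and define $d_*$ as follows.*

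| Activation | $x_0=0$ | $x_0\ne0$ |
|---|---|---|
| smooth | $\alpha-1$ | $\alpha+\beta-1$ |
| spline | $\min(\alpha-1,d)$ | $d$ |

*If $(s_0-k)/d_*\le\kappa_*$, then*
$$
\frac{\log(1/e_m)}{\log m}\longrightarrow\frac{s_0-k}{d_*}\quad\text{in probability}.
$$
*For every evenly spread prior and every $\epsilon>0$, we have $e_m\ge m^{-(s_0-k)/d-\epsilon}$ with probability tending to one.*

For example, take tanh in the plane with $\alpha=2.1$ and $x_0=0$. The exponent is $(s_0-k)/1.1$, while evenly spread priors cannot exceed $(s_0-k)/2$. If the singularity is moved off the origin and $\beta=2$, the exponent drops to $(s_0-k)/3.1$. The position of the origin is therefore part of the choice of prior.

## 5 Conclusion and Discussion

We have identified the approximation classes of random neural networks with independent heavy-tailed weights and biases. For smooth activations, $\alpha$ determines how many ordinary derivatives a given rate requires, and $\beta$ determines how many Euler derivatives it requires.

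The results have limitations. The inverse theorem is an interior statement and loses an arbitrarily small amount in the exponent. For smooth activations it says nothing about superpolynomially large output weights. For the spline, the characterization stops at $\kappa_*$. We have also not tracked the dependence of the constants on $d$.

# Appendix

We write $z=(w,b)$ and $\eta_z(x)=\eta(w\cdot x+b)$ for any function $\eta$ on $\mathbb R$. The letter $J$ denotes an arbitrarily large integer, on which constants may depend. We fix an even $\varrho\in C_c^\infty(\mathbb R)$ that equals $1$ near $0$, and we put
$$
\Gamma=\{(w,b):|b|\le2\rho_0|w|\}.
$$

## A Proof of Theorem 1

Choose an even Schwartz function $\psi$ such that $\hat\psi\ge0$ is supported in $\{1/2\le|\nu|\le2\}$ and $(2\pi)^{d-1}\int\hat\psi^2|\nu|^{-d}d\nu=1$. For $f\in L^1\cap L^2$, define
$$
Rf(z)=\int f(x)\psi_z(x)\,dx .
$$
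The Fourier transform of $Rf$ in $b$ is $\hat\psi(\nu)\hat f(-\nu w)$. By Plancherel's theorem, $R$ extends to an isometry from $L^2(\mathbb R^d)$ into $L^2(\mathbb R^{d+1})$. Thus $R^*R=I$, and $R^*F=\int F(z)\psi_z\,dz$ for $F\in L^1\cap L^2$.

**Lemma 1.** *Let $f\in L^1\cap L^2$, $s\in\mathbb R$ and $r\ge0$.*

*(i) $\|f\|_{s,r}\asymp\|\langle w\rangle^s\langle b\rangle^rRf\|_{L^2}$, and one side is finite if and only if the other is. In particular, (4) holds.*

*(ii) $\|R^*F\|_{H^k}\lesssim\|\langle w\rangle^kF\|_{L^2}$.*

*(iii) If $f$ is supported in $D$ and $z\notin\Gamma$, then $|Rf(z)|\lesssim\langle z\rangle^{-J}\|f\|_{L^2}$.*

*Proof.* We have $\int\langle b\rangle^{2r}|Rf|^2db\asymp\|\hat\psi(\nu)\hat f(-\nu w)\|_{H^r_\nu}^2$. Since $f$ is real, it suffices to consider $\nu>0$. Put $w=-e^u\theta$, $\nu=e^{y-u}$ and $\varphi(t)=\hat\psi(e^t)$. A smooth change of variables on a compact interval preserves the $H^r$ norm up to constants, so
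$$
\|\langle w\rangle^s\langle b\rangle^rRf\|_{L^2}^2\asymp\int_{S^{d-1}}\int_{\mathbb R}e^{du}\langle e^u\rangle^{2s}\big\|\varphi(y-u)\hat f(e^y\theta)\big\|_{H^r_y}^2\,du\,d\theta .
$$
For $|y-u|\le1$, the ratio of $e^{du/2}\langle e^u\rangle^s$ to $e^{dy/2}\langle e^y\rangle^s$ is uniformly bounded with all its $y$-derivatives, and so is its reciprocal. The inner integral is therefore comparable to
$$
\int\|\varphi(\cdot-u)\Phi_\theta\|_{H^r}^2\,du\asymp\iint\langle t\rangle^{2r}|\hat\varphi(t-t')|^2|\hat\Phi_\theta(t')|^2\,dt\,dt'\asymp\|\Phi_\theta\|_{H^r}^2 .
$$
Now (2) gives (i). Part (ii) is the dual of (i) with $(s,r)=(-k,0)$. For (iii), note that $|w\cdot x+b|\ge|b|/2\gtrsim|z|$ when $x\in D$ and $z\notin\Gamma$. ∎

We next estimate the norm of one neuron.

**Lemma 2.** *Let $s\ge1$ and $r\ge0$, with $s+r<7/2$ in the spline case. Then*
$$
\|\chi_0\sigma_z\|_{s,r}\lesssim\langle w\rangle^{s-1/2}\langle b\rangle^r .
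$$

*Proof.* First let $\sigma'$ be Schwartz and let $s,r$ be integers. With $t=w\cdot x+b$,
$$
(x\cdot\nabla)^j\sigma_z=\big((t-b)\partial_t\big)^j\sigma(t).
$$
For $j\ge1$, this is a Schwartz function of $t$ with seminorms $O(\langle b\rangle^j)$. Every Schwartz function $\eta$ satisfies $\|\eta_z\|_{L^2(D)}\lesssim\langle w\rangle^{-1/2}$, and each derivative in $x$ contributes a factor of at most $|w|$. The only remaining term in (3) is $\|\sigma_z\|_{L^2(D)}\lesssim1\le\langle w\rangle^{s-1/2}$. This proves the integer case. The case of real $s,r$ follows from Lemma 1(i) and Hölder's inequality.

The spline is the sum of a $C_c^\infty$ function and five multiples of translates of
$$
t_+^3\varrho(t)=\sum_{j\ge0}2^{-3j}\eta(2^jt),\qquad\eta(t)=t_+^3\big(\varrho(t)-\varrho(2t)\big)\in C_c^\infty .
$$
By the smooth case, the $j$-th term contributes at most $C2^{j(s+r-7/2)}\langle w\rangle^{s-1/2}\langle b\rangle^r$. These bounds are summable. ∎

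The next lemma converts ridgelets into neurons whose parameters are about $L$ times smaller.

**Lemma 3.** *Let $L=1$ in the smooth case and $L\ge1$ in the spline case. For $F\in L^1\cap L^2$ there is $g\in L^1$ such that $R^*F=\int g(z)\sigma_z\,dz$ and, for all $s,r\ge0$,*
$$
\|\langle w\rangle^s\langle b\rangle^rg\|_{L^2}^2\lesssim L^{d+7}\,\|\langle w/L\rangle^s\langle b/L\rangle^rF\|_{L^2}^2 .
$$

*Proof.* Away from $0$, $\hat\sigma$ is smooth and not identically zero. Choose $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\zeta(-\nu)=\overline{\zeta(\nu)}$ and $\int_0^\infty\zeta\hat\sigma\,d\nu/\nu=1$. For the spline, $\hat\sigma(\nu)=96\sin^4(\nu/2)/\nu^4$, so we may take $\zeta=c_L\hat\psi(\cdot/L)$ with $c_L\asymp L^4$. For $\rho>0$ define the real function
$$
G(\rho,c)=\frac1{2\pi}\int\hat\psi(\rho\nu)\zeta(\nu)e^{-i\nu c}\,d\nu .
$$
It vanishes unless $\rho\asymp1/L$, and $|G|\lesssim L^5\langle Lc\rangle^{-J}$. Hence $\iint|G|\langle c\rangle^r\,d\rho\,dc\lesssim L^3$. Moreover,
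$$
\iint G(\rho,c)\sigma(\rho t+c)\,dc\,d\rho=\frac1{2\pi}\int\zeta(\nu)\hat\sigma(\nu)\int_0^\infty\hat\psi(\rho\nu)e^{i\rho\nu t}\,d\rho\,d\nu=\psi(t).
$$
The representation therefore holds with
$$
g(w,b)=\iint G(\rho,c)\,\rho^{-d-1}F\Big(\frac w\rho,\frac{b-c}\rho\Big)\,d\rho\,dc .
$$
By Minkowski's inequality, the weighted norm of $g$ is at most
$$
\iint|G|\,\rho^{-(d+1)/2}\|\langle\rho w\rangle^s\langle\rho b+c\rangle^rF\|_{L^2}\,d\rho\,dc\lesssim L^{3+(d+1)/2}\|\langle w/L\rangle^s\langle b/L\rangle^rF\|_{L^2}.\qquad∎
$$

We now describe one sampling step. In the smooth case, let $\tau\ge0$ and $\vartheta=1$. In the spline case, let
$$
0\le\tau<\tau_*:=\frac{7/2-k}{d},\qquad\epsilon_0=d(\tau_*-\tau),\qquad\vartheta=1+\frac{4\epsilon_0}\gamma .
$$

**Lemma 4.** *Let $f\in X^\kappa$ be supported in $D$, and let $K>0$. Using $n$ independent neurons, we can write $f=u_a+f'+f''$ on $\Omega$, where $f'$ is supported in $D$ and*
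$$
\|f''\|_{H^k}\lesssim K^{-\kappa}\|f\|_{X^\kappa},\qquad\mathbb E\|f'\|_{X^\tau}^2+\mathbb E|a|^2\le\frac{C_1}{n}K^{(\vartheta+2\tau-2\kappa)_+}\|f\|_{X^\kappa}^2 .
$$
*The constants do not depend on $f$, $K$ or $n$. If $K<1$, then $a=0$ and $f'=0$.*

*Proof.* Let $F=Rf\cdot1_{\{v\le K\}}$ and $f''=R^*(Rf-F)$. Lemma 1 gives the bound on $f''$ and shows that $F\in L^1$. If $K<1$, then $F=0$, so assume $K\ge1$.

Put $(s,r)=(k+\tau\gamma,\tau\delta)$. Given a representation $R^*F=\int g\sigma_z\,dz$, set
$$
a_i=\frac{g(W_i,B_i)}{n\,p(W_i,B_i)},\qquad f'=\chi_0(R^*F-u_a).
$$
The variance formula in the Hilbert space $X^\tau$ and Lemma 2 give
$$
\mathbb E\|f'\|_{X^\tau}^2+\mathbb E|a|^2\lesssim\frac{Q(g)}n,\qquad Q(g):=\int\langle w\rangle^{2s+\alpha-1}\langle b\rangle^{2r+\beta}g^2\,dz .
$$
Since $1\le v\le K$ where $F\neq0$, by (4) it suffices to find $g$ with
$$
Q(g)\lesssim\int\langle w\rangle^{2k}v^{\vartheta+2\tau}F^2\,dz+\|f\|_{L^2}^2 . \tag{5}
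$$
In the smooth case, this is Lemma 3.

In the spline case, first apply Lemma 3 with $L=1$ to $F1_{\Gamma^c}$. By Lemma 1(iii), this part contributes $O(\|f\|_{L^2}^2)$. Split $F1_\Gamma$ into finitely many pieces $F_{N,T}$ on which $N\le\langle w\rangle<2N$ and $T\le\langle b\rangle<2T$. Here $N,T\ge1$ are dyadic and $T\lesssim N$. Note that $2s+2r+2\epsilon_0=7$.

If $\alpha<d+1$, apply Lemma 3 to $F_{N,T}$ with $L=T$. The resulting function satisfies
$$
Q(g_{N,T})\lesssim T^{d+7}(N/T)^{2s+\alpha-1}\|F_{N,T}\|_{L^2}^2=N^{2s+\gamma}T^{2r+\delta+2\epsilon_0}\|F_{N,T}\|_{L^2}^2 .
$$
If $\alpha\ge d+1$, then $\gamma=d$ and $r=\delta=0$. The choice $L=N$ gives
$$
Q(g_{N,T})\lesssim N^{d+7}\|F_{N,T}\|_{L^2}^2=N^{2s+\gamma+2\epsilon_0}\|F_{N,T}\|_{L^2}^2 .
$$
By the Cauchy–Schwarz inequality, $Q(\sum g_{N,T})\lesssim\sum(NT)^{\epsilon_0}Q(g_{N,T})$. In both cases the total extra factor is $O(N^{4\epsilon_0})$, and $N^{4\epsilon_0}\le v^{\vartheta-1}$ on the corresponding piece. This proves (5). ∎

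**Proof of Theorem 1.** By leaving neurons unused, we may assume $m=2^{j_0}$ with $j_0\ge2$; for smaller $m$, take $a=0$. We first show that, for $f\in X^\tau$ supported in $D$, some $a$ satisfies
$$
\mathbb E\|f-u_a\|_{H^k(\Omega)}^2\lesssim m^{-2\tau/\vartheta}\|f\|_{X^\tau}^2,\qquad\mathbb E|a|^2\lesssim\|f\|_{X^\tau}^2 . \tag{6}
$$
Take disjoint blocks of $n_j=m2^{-j}$ neurons, $1\le j\le j_0$. Let $C_1$ be the constant of Lemma 4 for $\kappa=\tau$, and fix $0<c<1$ with $C_1c\le4^{-\tau-1}$.

Put $f_0=f$. Conditionally on the earlier blocks, apply Lemma 4 to $f_{j-1}$ with block $j$ and $K_j=(cn_j)^{1/\vartheta}$. This gives $f_{j-1}=u_{a^{(j)}}+f_j+f_j''$ on $\Omega$, and by induction
$$
\mathbb E\|f_j\|_{X^\tau}^2+\mathbb E|a^{(j)}|^2\le4^{-(\tau+1)j}\|f\|_{X^\tau}^2 .
$$
Since $K_{j_0}<1$, we have $f_{j_0}=0$. The combined network thus has error $\sum_jf_j''$, whose root mean square norm is at most
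$$
C\sum_j(m2^{-j})^{-\tau/\vartheta}\,2^{-(\tau+1)(j-1)}\|f\|_{X^\tau}\lesssim m^{-\tau/\vartheta}\|f\|_{X^\tau}.
$$
The blocks are disjoint, so $|a|^2=\sum_j|a^{(j)}|^2$. This proves (6). Taking $\tau=\kappa$ gives (i).

For (ii), apply Lemma 4 to $f$ with half of the neurons and $K=m^{1/\vartheta}$. Then apply (6) to $f'$ with the other half. The mean squared error is at most
$$
C\big(m^{-2\kappa/\vartheta}+m^{-1-2\tau/\vartheta}\big)\|f\|_{X^\kappa}^2,
$$
and $\mathbb E|a|^2\lesssim m^{2\tau}\|f\|_{X^\kappa}^2\le m^5\|f\|_{X^\kappa}^2$. As $\tau\uparrow\tau_*$ we have $\vartheta\to1$, and $2\kappa\le1+2\tau_*$. Choosing $\tau$ close to $\tau_*$ proves (ii). ∎

## B Proof of Theorem 2

For an evenly spread prior we take $(\gamma,\delta)=(d,0)$ throughout this section, and $\alpha>d$, $\beta>1$ denote arbitrary fixed numbers. Fix $\chi\in C_c^\infty(\Omega)$ and write $z'=(w',b')$.

**Lemma 5.** *(i) If $u$ is smooth near $\operatorname{supp}\chi$, then $|R(\chi u)(z')|\lesssim|w'|^{-J}\|u\|_{C^J(\operatorname{supp}\chi)}$.*

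*(ii) If $\hat\eta$ is smooth and $|(\nu\partial_\nu)^j\hat\eta(\nu)|\le U\langle\nu\rangle^{-q}$ for $0\le j\le J$, where $q>1$, then*
$$
|R(\chi\eta_z)(z')|\lesssim U\int_{\mathbb R}\langle t\rangle^{-q}\langle tz-z'\rangle^{-J}\,dt .
$$

*Proof.* The function $\psi$ has Schwartz antiderivatives of every order. Integration by parts in the direction of $w'$ gives (i).

For (ii), apply Fourier inversion to $\psi$ and $\eta$, and write their frequencies as $\nu$ and $t\nu$. This gives
$$
R(\chi\eta_z)(z')=\frac1{4\pi^2}\iint|\nu|\,\hat\psi(\nu)\,\hat\eta(t\nu)\,\hat\chi\big(\nu(w'-tw)\big)\,e^{i\nu(tb-b')}\,d\nu\,dt .
$$
The amplitude is supported where $|\nu|\asymp1$. Together with its first $J$ derivatives in $\nu$, it is $O(U\langle t\rangle^{-q}\langle tw-w'\rangle^{-J})$. Integration by parts in $\nu$ supplies the further factor $\langle tb-b'\rangle^{-J}$. ∎

For $0<\epsilon<1$, put
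$$
S_m=\{z\in\Gamma:m^{1+\epsilon}\le v(z)\le m^2\}.
$$

**Proposition 1.** *Let $f\in H^k(\Omega)$ and $A_1>0$. With probability tending to one, every admissible $a$ satisfies*
$$
\int_{S_m}\langle w\rangle^{2k}|R(\chi f)|^2\,dz\lesssim\|f-u_a\|_{H^k(\Omega)}^2+m^{-A_1}. \tag{7}
$$

*Proof.* Let $M=m^{\epsilon/(2\alpha+2\beta)}$. For $z'\in S_m$, write $N=|w'|$ and $T=\langle b'\rangle$. For large $m$ we have
$$
T\lesssim N,\qquad m^{1/(\gamma+\delta)}\lesssim N\lesssim m^{2/\gamma},\qquad N\ge4M .
$$
Say that a neuron $(W,B)$ *touches* $z'$ if
$$
|t(W,B+l)-z'|\le M
$$
for some $t$ and $l$. In the smooth case we require $l=0$ and $|t|\le t_{\max}:=M$. In the spline case we allow $l\in\{0,\pm1,\pm2\}$ and set $t_{\max}=\infty$.

*Step 1: a given point is rarely touched.* We claim that, for $z'\in S_m$,
$$
\mathbb P\big((W,B)\text{ touches }z'\big)\lesssim\frac{M^{\alpha+\beta}\log m}{v(z')}. \tag{8}
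$$
Touching forces $\pm(W,B+l)/|W|$ to lie within $O(M/N)$ of $z'/N$. For an evenly spread prior this has probability $O((M/N)^d)$, which gives (8).

Now take the prior (1). If touching occurs at $t_0$, then $|t(W,B+l)-z'|\le2M$ whenever $|t/t_0-1|\le1/(2|z'|)$. These $t$ have measure $\gtrsim1/N$ with respect to $dt/|t|$. By Fubini's theorem and the independence of $W$ and $B$, the probability in (8) is at most
$$
CN\sum_l\int_{|t|\le2t_{\max}}\mathbb P(|tW-w'|\le2M)\,\mathbb P(|t(B+l)-b'|\le2M)\,\frac{dt}{|t|}. \tag{9}
$$
The first probability is $\lesssim(M/|t|)^d\langle N/t\rangle^{-\alpha}$. The second is $\lesssim\min(1,M/|t|)$, and it is also $\lesssim(M/|t|)\langle T/t\rangle^{-\beta}$ if $|b'|\ge4M$.

In the smooth case $|t|\le2M$, so the second probability is $\lesssim(M/T)^\beta$. Hence (9) is at most
$$
CN^{1-\alpha}T^{-\beta}M^{d+\beta}\int_0^{2M}t^{\alpha-d-1}\,dt\lesssim\frac{M^{\alpha+\beta}}{v(z')}.
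$$

In the spline case the second probability is $\lesssim M/\max(T,|t|)$. Since $\alpha\ge\gamma+1$, $\gamma+\delta=d$ and $0\le\delta<1$, the expression (9) is at most
$$
CM^{d+1}\left(N^{-\gamma}\int_0^N\frac{t^{-\delta}\,dt}{\max(T,t)}+N\int_N^\infty t^{-d-2}\,dt\right)\lesssim\frac{M^{d+1}\log N}{N^\gamma T^\delta}.
$$
This proves (8).

Let $G_m$ be the set of points of $S_m$ that no neuron touches. By (8) and a union bound, $\mathbb P(z'\notin G_m)\lesssim m^{-\epsilon/2}\log m$ uniformly on $S_m$. Fubini's theorem and Markov's inequality show that, with probability tending to one, $G_m$ carries at least half of the integral in (7).

*Step 2: the network is negligible on $G_m$.* With probability tending to one, $\max_i|W_i|\le U:=m^{A_0}$. Here $A_0=2/(\alpha-d)$ for the prior (1), and we may assume $A_0>0$ in Definition 2. We claim that, with probability tending to one, all admissible $a$ satisfy
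$$
\sup_{G_m}|R(\chi u_a)|\lesssim m^{C_2}M^{-J}\big(1+\|u_a\|_{L^2(\Omega)}\big), \tag{10}
$$
where $C_2$ does not depend on $J$.

In the smooth case, split $\hat\sigma=\varrho(U\nu)\hat\sigma+(1-\varrho(U\nu))\hat\sigma$. Since $\sigma$ is bounded, the $j$-th derivative of its low-frequency part is $O(U^{-j})$. For $|w|\le U$, Lemma 5(i) bounds the contribution of this part by $O(N^{-J})$. The high-frequency part satisfies the hypothesis of Lemma 5(ii) with constant $O(U)$ and $q=J+2$. If the neuron does not touch $z'$, every $t$ satisfies $|t|>M$ or $|tz-z'|>M$, so this part contributes $O(UM^{-J})$. Since $\sum_i|a_i|\le m^{A+1}$, we obtain (10).

In the spline case, we must first bound the coefficients. Write
$$
u_a=\sum_{j=1}^{5m}q_j(\theta_j\cdot x+c_j)_+^3,\qquad|\theta_j|=1,
$$
where the pairs $(\theta_j,c_j)$ run through the vectors $(W_i,B_i+l)/|W_i|$. Fix $h>0$ such that the $2h$-neighborhood of $\operatorname{supp}\chi$ lies in $\Omega$. Call the hyperplane $\theta_j\cdot x+c_j=0$ *near* if its distance from $\operatorname{supp}\chi$ is less than $h$. On each near hyperplane choose a point $x_j$ within distance $h$ of $\operatorname{supp}\chi$, depending measurably on that hyperplane alone.

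Put $r_m=m^{-3}/U$. Hyperplanes of the same neuron are at least $1/U$ apart. The probability that another given neuron has $|W|\le U$ and a hyperplane within $r_m$ of $x_j$ is $O(Ur_m)$, because the bias, or the normalized offset, has bounded density. By a union bound, with probability tending to one no ball $B(x_j,r_m)$ meets a second hyperplane.

On such a ball, $u_a$ is a cubic polynomial plus $q_j(\theta_j\cdot(x-x_j))_+^3$. On the unit ball, $(\theta\cdot x)_+^3$ has a positive $L^2$ distance from the cubic polynomials, independent of $\theta$. Scaling gives
$$
|q_j|\lesssim r_m^{-3-d/2}\|u_a\|_{L^2(\Omega)}\qquad\text{for every near hyperplane.} \tag{11}
$$
The sum of the other terms is a cubic polynomial on each ball $B(x,h)$ with $x\in\operatorname{supp}\chi$. By (11), its $L^2(\Omega)$ norm is at most a fixed power of $m$ times $\|u_a\|_{L^2(\Omega)}$. The same then holds for its $C^J(\operatorname{supp}\chi)$ norm, so Lemma 5(i) controls this sum.

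For a near term we have $|c_j|\le\rho_0$. Split $t_+^3$ with the Fourier cutoff $\varrho$. The low-frequency part is a fixed smooth function and contributes $O(|q_j|N^{-J})$. The high-frequency part has Fourier transform $6(1-\varrho(\nu))\nu^{-4}$. For $z'\in G_m$ we have $|t(\theta_j,c_j)-z'|>M$ for all real $t$, so Lemma 5(ii) with $q=4$ bounds its contribution by $O(|q_j|M^{-J})$. Together with (11), this proves (10).

*Step 3: conclusion.* By Step 1 and Lemma 1(i), the left side of (7) is at most
$$
C\|\chi(f-u_a)\|_{H^k}^2+C\int_{G_m}\langle w\rangle^{2k}|R(\chi u_a)|^2\,dz .
$$
The set $S_m$ lies in a ball of radius $O(m^{2/\gamma})$. Insert (10), use $\|u_a\|_{L^2(\Omega)}\le\|f\|_{L^2(\Omega)}+\|f-u_a\|_{L^2(\Omega)}$, and take $J$ large. ∎

**Proof of Theorem 2.** Let $f$ have rate $\kappa$. For large $m$, the event in Definition 1 intersects the event in Proposition 1 with $A_1=2\kappa$. The left side of (7) is deterministic, so it is $O(m^{-2\kappa})$.

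Given $\kappa'<\kappa$, choose $\epsilon$ with $(1+\epsilon)\kappa'<\kappa$. For large $j$, the shell
$$
\Gamma\cap\{2^{j(1+\epsilon)}\le v<2^{(j+1)(1+\epsilon)}\}
$$
lies in $S_{2^j}$. It therefore contributes $O(2^{2j((1+\epsilon)\kappa'-\kappa)})$ to $\int\langle w\rangle^{2k}v^{2\kappa'}|R(\chi f)|^2$, and these contributions are summable. The region where $v$ is bounded contributes a finite amount because $\chi f\in H^k$. So does $\Gamma^c$, by Lemma 1(iii). Lemma 1(i) now gives $\chi f\in X^{\kappa'}$. ∎

## C Proof of Theorem 3

(i) We use the following result [18, Corollary 13.10]. If the loss is convex and nonnegative, its gradient in $a$ is $S$-Lipschitz, and $\lambda\ge2S/n$, then for every $\bar a$,
$$
\mathbb E_{x,y}\,\mathcal L(a_n)\le\Big(1+\frac{48S}{\lambda n}\Big)\big(\mathcal L(\bar a)+\lambda|\bar a|^2\big).
$$
Conditionally on the neurons, our loss has these properties with $S\lesssim\sum_i\langle W_i\rangle^4$.

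Choose $q'$ with $\max(1,\frac4{\alpha-d})<q'<q$. Then $\mathbb ES^{1/q'}\lesssim m\,\mathbb E\langle W\rangle^{4/q'}\lesssim m$. Hence $2S\le m^q\le\lambda n$ with probability tending to one. On this event, the trace theorem gives
$$
\mathbb E_{x,y}\,\mathcal L(a_n)\lesssim\|u^*-u_{\bar a}\|_{H^2(\Omega)}^2+\lambda|\bar a|^2 .
$$
Take $\bar a$ from Theorem 1 and apply Markov's inequality.

(ii) Comparison with $a=0$ gives $\lambda|a_n|^2\lesssim1$. Thus $a_n$ is admissible for a suitable $A$. Put $e=u_{a_n}-u^*$, and solve $(-\Delta+V)\phi=e$ with zero boundary values. On a convex or $C^2$ domain, $\|\phi\|_{H^2}\lesssim\|e\|_{L^2}$ [19, Chapters 2 and 3]. Green's formula gives
$$
\|e\|_{L^2(\Omega)}^2=\int_\Omega\phi\,(-\Delta+V)e-\int_{\partial\Omega}e\,\partial_n\phi\lesssim\mathcal L(a_n)^{1/2}\|e\|_{L^2(\Omega)} .
$$
Interior elliptic regularity then gives $\|e\|_{H^2(\Omega')}^2\lesssim\mathcal L(a_n)$ for every $\Omega'\Subset\Omega$. So $u^*$ has rate $\kappa$ on every such $\Omega'$, and Theorem 2 applies. ∎

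## D Proof of Theorem 4

The table says that $d_*=\gamma$ if $x_0=0$ and $d_*=\gamma+\delta$ otherwise. Put $\kappa_0=(s_0-k)/d_*$.

Let $\chi\in C_c^\infty(D)$ equal $1$ near $x_0$. Away from the origin, the Fourier transform of $|x|^\mu$ is $c_\mu|\xi|^{-\mu-d}$, where $c_\mu\ne0$ by the assumption on $\mu$. The Fourier transform of $(1-\chi)f$ decays rapidly at infinity. For $|w|\ge1$ it follows that
$$
R(\chi f)(w,b)=|w|^{-\mu-d}\,\Psi(w\cdot x_0+b)+O(|w|^{-J}), \tag{12}
$$
where $\hat\Psi(\nu)=c_\mu|\nu|^{-\mu-d}\hat\psi(\nu)$. The function $\Psi$ is Schwartz, and $\Psi(0)\ne0$.

For the upper bound, take $\chi=\chi_0$. By (12), for $N\ge1$,
$$
\int_{\Gamma\cap\{N\le|w|\le2N\}}\langle w\rangle^{2k}v^{2\kappa}|R(\chi_0f)|^2\,dz\lesssim N^{2(k-s_0+\kappa d_*)}.
$$
Summing over dyadic $N$ and using Lemma 1, we find $\chi_0f\in X^\kappa$ for all $\kappa<\kappa_0$. Theorem 1 and Markov's inequality give $e_m\le m^{-\kappa_0+\epsilon}$ with probability tending to one, for every $\epsilon>0$.

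For the lower bound, take $\chi\in C_c^\infty(\Omega)$ and consider the set
$$
\Big\{N\le|w|\le2N,\quad|w\cdot x_0|\ge\tfrac12|w||x_0|,\quad|w\cdot x_0+b|\le1\Big\}.
$$
For large $N$ it lies in $\Gamma$, and $v\asymp N^{d_*}$ on it. By (12), the integral of $\langle w\rangle^{2k}|R(\chi f)|^2$ over this set is $\asymp N^{2(k-s_0)}$.

Let $0<\epsilon<1/2$ and choose $N^{d_*}=m^{1+2\epsilon}$. For large $m$ the set then lies in $S_m$. Proposition 1 with large $A_1$ gives
$$
e_m\gtrsim m^{-(1+2\epsilon)\kappa_0}
$$
with probability tending to one. Since $\epsilon$ is arbitrary, the limit follows. For an evenly spread prior, the same lower-bound argument applies with $(\gamma,\delta)=(d,0)$, and hence with $d_*=d$. ∎
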